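# Contraction by Repetition: A Short Proof of the Generalization Bound for Top-K Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K Pairwise Ranking (TKPR) is a multi-label measure introduced by Wang et al. (2024). Their main generalization theorem is proved by partitioning the sample, contracting on every cell, and estimating the resulting series in twelve regimes. This paper gives a shorter proof of a stronger bound. We repeat each training input in proportion to its squared Lipschitz constant and apply the ordinary vector contraction inequality once. The label distribution then enters through a single average, which for the unweighted loss is the mean number of relevant labels. All twelve rates follow from three elementary sums. We also show that the accompanying consistency theorem is vacuous as printed and that its bounded-score version is false.

## 1 Introduction

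A multi-label ranker should place the relevant labels of an instance near the top of a list. Wang et al. (2024) train such rankers by comparing each relevant score with the $K+1$ largest scores. An instance with many relevant labels can have a large Lipschitz constant, so a worst-case analysis of the unweighted loss pays a factor $\sqrt K$. Their Theorem 4 reduces or removes this factor when such instances are rare. We regard it as their main theorem, since it carries their new technique and yields their bounds for concrete models.

Beyond standard tools, its proof has three stages. The Lipschitz constant is computed by writing the loss as a maximum over label subsets. The sample is then partitioned by label count, and each cell is contracted separately. Finally, the contributions of the cells are summed for three weightings and four decay regimes. The partition also loses accuracy, because it lets every cell choose its own score function. This suggests a question:

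> *Can a single contraction handle all the different Lipschitz constants?*

It can, because $m$ copies of a vector have $\sqrt m$ times its norm. A large Lipschitz constant can therefore be exchanged for extra copies of the input. The contributions are as follows:

- **A shorter proof.** Sorting replaces the maximum over subsets, and repetition replaces the partition. The external inputs are two standard inequalities that the original proof also uses. Appendix A contains the whole argument.
- **A stronger bound.** A sum of square roots becomes the square root of a sum. The new factor is never larger, and it can be smaller by an order of $\sqrt K$.
- **The status of consistency.** Sec. 5 shows that the other learning guarantee of Wang et al., their Theorem 3, cannot be proved in its intended form.

## 2 Related Work

### 2.1 Generalization in Multi-Label Ranking

Wu and Zhu (2020) and Wu et al. (2021) analyze multi-label losses through vector contraction with a global Lipschitz constant. Lei et al. (2019) obtain Lipschitz estimates and generalization bounds for top-$k$ hinge losses. The closest work is Wang et al. (2024), whose partition method also appears in Wang et al. (2023) for imbalanced classification. We know of no other proof of their theorem.

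The loss, the target bound, and the idea of exploiting the distribution of label counts are theirs. So is the order of the constant in our Prop. 1, for which we give a shorter derivation.

### 2.2 Contraction Inequalities

Scalar contraction with a separate constant for each example appears in Meir and Zhang (2003), and Maurer (2016) extends their argument to vectors. For linear classes, per-example contraction and a second-moment calculation already give a root-mean-square dependence on the constants; see, for example, Chittepu et al. (2025, Appendix K.5). Foster and Rakhlin (2019) bound a loss class through the complexity of the score class on a worst-case sample.

Splitting heavy points into equal pieces is a familiar device in the embedding theory of $L_1$ (e.g., Talagrand, 1990). We use this device inside Maurer's inequality, where it gives the root-mean-square dependence for general classes.

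## 3 Preliminaries

This section fixes the setting, recalls the bound to be proved, and states the two external tools.

### 3.1 Notations and Settings

There are $C$ labels, and $1\le K<C$. An example $(x,y)$ has a set $\mathcal P(y)$ of relevant labels, of size $q$. Write $s_{[k]}$ for the $k$-th largest entry of $s\in\mathbb R^C$. The TKPR surrogate loss is

$$
L(s,y)=\frac1{\alpha(q)K}\sum_{i\in\mathcal P(y)}\sum_{k=1}^{K+1}\ell(s_i-s_{[k]}), \tag{1}
$$

with $L=0$ when $q=0$. The weight $\alpha$ is one of

$$
\alpha_1(q)=1,\qquad \alpha_2(q)=q,\qquad \alpha_3(q)=q(2K+1-q)/2 .
$$

Let $\mathcal F$ be a class of maps $f:\mathcal X\to\mathbb R^C$. As usual, we set measurability aside by taking suprema over a countable class. All norms are Euclidean.

**Assumption 1.** Almost surely $q\le K$. On an interval containing all differences $f(x)_i-f(x)_j$, the function $\ell$ is $\mu_\ell$-Lipschitz, nonnegative and bounded.

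This is Assumption 3 of Wang et al. without its convexity, monotonicity and differentiability requirements.

Let $\mathcal S=((x_n,y_n))_{n=1}^N$ be an i.i.d. sample. Put $q_n=|\mathcal P(y_n)|$, and let $\pi_q$ be the fraction of indices with $q_n=q$. For any upper bound $M$ on $L$, define

$$
\mathcal R(f)=\mathbb E\,L(f(x),y),\qquad
\Phi(f,\delta)=\frac1N\sum_{n=1}^N L(f(x_n),y_n)+3M\sqrt{\frac{\log(2/\delta)}{2N}} .
$$

The complexity of $\mathcal F$ on a list of inputs $T=(t_1,\dots,t_m)$ is

$$
\hat{\mathfrak C}_T(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^m\langle\xi_j,f(t_j)\rangle .
$$

The coordinates of the $\xi_j$ are independent, and are either all Rademacher or all standard Gaussian. Every result below holds for both choices.

**Assumption 2.** The complexity has the order of the inverse square root of the sample size. That is, there are constants $B,\kappa$ such that $\hat{\mathfrak C}_T(\mathcal F)\le B/\sqrt{|T|}$ for every sample $T$, and $B/\sqrt N\le\kappa\,\hat{\mathfrak C}_{\mathcal S}(\mathcal F)$.

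**Remark 1.** This is Assumption 4 of Wang et al. with its constants named. Their proof also applies the upper estimate to samples other than $\mathcal S$, namely the cells. It uses the lower estimate to express the answer through $\hat{\mathfrak C}_{\mathcal S}(\mathcal F)$, which is our only use of it too. We apply the upper estimate to one list with repeated entries. It is enough that the estimate hold almost surely for i.i.d. samples (Appendix B.1).

### 3.2 The Target Bound

Theorem 4 of Wang et al. states that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$
\mathcal R(f)\precsim\Phi(f,\delta)+\mathcal O(\mathfrak g(K))\,\hat{\mathfrak C}_{\mathcal S}(\mathcal F), \tag{2}
$$

where $\precsim$ hides a constant. For general $\pi$, their factor has the order of

$$
\mathfrak g_0=\sum_{q=1}^K\frac{\sqrt{q\pi_q}}{\alpha(q)} .
$$

Tab. 1 lists their explicit rates for a decay parameter $\lambda>0$. We read $\ln K$ as $\max\{1,\ln K\}$.

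**Table 1.** The twelve values of $\mathfrak g(K)$.

| Weight | $\pi_q\propto e^{-\lambda q}$ | $\pi_q\propto q^{-\lambda}$ |
|---|---|---|
| $\alpha_1$ | $\lambda^{-2}$ | $K^{(3-\lambda)/2}$ if $\lambda<3$; $\ \ln K$ if $3\le\lambda<5$; $\ 1$ if $\lambda\ge5$ |
| $\alpha_2$ | $e^{-\lambda/2}$ | $K^{(1-\lambda)/2}$ if $\lambda<1$; $\ \ln K$ if $1\le\lambda<3$; $\ 1$ if $\lambda\ge3$ |
| $\alpha_3$ | $e^{-\lambda/2}/K$ | the three entries for $\alpha_2$, divided by $K$ |

### 3.3 Standard Tools

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent Rademacher signs.

**Lemma 1** (Rademacher bound; Mohri et al., 2018, Theorem 3.3). *For any loss with values in $[0,M]$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathcal R(f)\le\Phi(f,\delta)+\frac2N\,\mathbb E_\varepsilon\sup_{h\in\mathcal F}\sum_{n=1}^N\varepsilon_nL(h(x_n),y_n).
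$$

**Lemma 2** (Vector contraction; Maurer, 2016, Theorem 3). *Suppose that $\psi_n:\mathcal F\to\mathbb R$ and $\phi_n:\mathcal F\to\mathbb R^{d_n}$ satisfy $|\psi_n(f)-\psi_n(f')|\le\|\phi_n(f)-\phi_n(f')\|$ for all $n,f,f'$. Then*

$$
\mathbb E\sup_f\sum_n\varepsilon_n\psi_n(f)\le\sqrt2\;\mathbb E\sup_f\sum_n\langle\xi_n,\phi_n(f)\rangle ,
$$

*where the coordinates of the $\xi_n\in\mathbb R^{d_n}$ are independent, and all Rademacher or all standard Gaussian.*

## 4 Generalization Analysis

We first bound the Lipschitz constant of each example and then make these constants equal by repetition.

### 4.1 Contraction by Repetition

Sorting does not increase Euclidean distances. This gives the following estimate, proved in Appendix A.1.

**Proposition 1.** *Under Asm. 1, if $y$ has $q\ge1$ relevant labels, then any $s=f(x)$ and $s'=f'(x)$ with $f,f'\in\mathcal F$ satisfy*

$$
|L(s,y)-L(s',y)|\le\frac{4\mu_\ell\sqrt q}{\alpha(q)}\,\|s-s'\| .
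$$

The next statement takes the place of the partition. It is proved in Appendix A.2.

**Proposition 2** (Contraction by repetition). *Suppose that $|\psi_n(f)-\psi_n(f')|\le\mu_n\|f(x_n)-f'(x_n)\|$ for all $n,f,f'$. Put $\bar\mu=(\frac1N\sum_n\mu_n^2)^{1/2}$. Then some list $T$ of $2N$ entries from $x_1,\dots,x_N$ satisfies*

$$
\frac1N\,\mathbb E\sup_f\sum_n\varepsilon_n\psi_n(f)\le2\sqrt2\,\bar\mu\,\hat{\mathfrak C}_T(\mathcal F).
$$

**Proof Sketch.** List $x_n$ about $\mu_n^2/\bar\mu^2$ times. Every $\psi_n$ is then $\bar\mu$-Lipschitz in the stacked scores, and rounding up costs at most $N$ additional entries.

**Remark 2.** Under Asm. 2, the right side is at most $2\bar\mu B/\sqrt N$, which is optimal up to the factor 2. Indeed, linear functionals of norm at most one on the unit ball of $\mathbb R^N$ admit $B=1$. For orthonormal $x_n$ and $\psi_n(f)=\mu_nf(x_n)$, the left side equals $\bar\mu/\sqrt N$.

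### 4.2 The Generalization Bound

Define

$$
\gamma=\Bigg(\sum_{q=1}^K\frac{q\pi_q}{\alpha(q)^2}\Bigg)^{1/2}.
$$

Inserting the two propositions into Lem. 1 gives the main result (Appendix A.3).

**Theorem 1.** *Let Asm. 1 hold, and let $\delta\in(0,1)$. There is a list $T$ of $2N$ training inputs, determined by $\mathcal S$, such that with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathcal R(f)\le\Phi(f,\delta)+16\sqrt2\,\mu_\ell\,\gamma\,\hat{\mathfrak C}_T(\mathcal F).
$$

*Under Asm. 2, the last term is at most $16\mu_\ell\gamma B/\sqrt N\le16\kappa\mu_\ell\,\gamma\,\hat{\mathfrak C}_{\mathcal S}(\mathcal F)$.*

It remains to compare $\gamma$ with the original factors, which is done in Appendix A.4.

**Corollary 1** (Theorem 4 of Wang et al.). *We always have $\gamma\le\mathfrak g_0$. If $\pi_q\le Ae^{-\lambda q}$ for all $q\ge1$, or $\pi_q\le Aq^{-\lambda}$ for all $q\ge1$, then the corresponding entry of Tab. 1 satisfies*

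$$
\gamma\le4\sqrt{1+A}\;\mathfrak g(K).
$$

*Hence, under Asm. 1 and Asm. 2, Eq. (2) holds for general $\pi$ and in all twelve regimes.*

The new factor has the following consequences:

- **For $\alpha_1$,** $\gamma^2$ is the mean number of relevant labels. Under a power law, it stays bounded in $K$ whenever $\lambda>2$, whereas Tab. 1 requires $\lambda\ge5$. For uniform $\pi$, $\gamma$ has order $\sqrt K$ and $\mathfrak g_0$ has order $K$.
- **For $\alpha_2$ and $\alpha_3$,** $\gamma$ is at most $1$ and $2/K$, respectively, for every label distribution. The same bounds hold for each $\sqrt q/\alpha(q)$, so Lem. 2 also gives these two rates directly on $\mathcal S$, without Asm. 2.

**Remark 3.** The proportionality constant $A$ is hidden in the $\mathcal O(\cdot)$ of Eq. (2), because the original proof substitutes $e^{-\lambda q}$ or $q^{-\lambda}$ for $\pi_q$. It depends on $\lambda$ and cannot be dropped (Appendix B.2). The exponential column therefore does not mean that the complexity term vanishes as $\lambda\to\infty$.

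## 5 Consistency Analysis

This section is independent of Sec. 4. The target TKPR loss is Eq. (1) with $\ell(t)$ replaced by $\mathbf 1[t\le0]$. A surrogate is *consistent* if, for every distribution, each sequence whose surrogate risk approaches its infimum also has target risk approaching its infimum.

Theorem 3 of Wang et al. asserts consistency for every bounded, differentiable, strictly decreasing, convex $\ell:\mathbb R\to\mathbb R_+$. Their Corollary 3 claims it for the square, exponential and logistic losses with scores in $[0,1]$. Appendix C proves the following.

**Proposition 3.**

1. *No function on $\mathbb R$ is bounded, convex and strictly decreasing.*
2. *Let $C\ge K+2$, and let $\ell$ be convex, differentiable and strictly decreasing on $[-1,1]$. For each of the three weights, $\ell$ is inconsistent over the score functions with values in $[0,1]^C$.*

The first part proves their Theorem 3 as printed, but only vacuously. The second refutes their Corollary 3. The gap in their argument is a first-order condition imposed at tied scores, where the risk need not be differentiable. Our counterexample uses a constant minimizer, a known cause of inconsistency for multiclass hinge losses (Zhang, 2004; see Yang and Koyejo, 2020, for top-$k$ losses).

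## 6 Conclusion, Limitation, and Future Work

Repeating inputs reduces the TKPR generalization theorem to one application of vector contraction and improves its dependence on the label distribution.

Like the original theorem, our bound concerns the surrogate risk, and it needs Asm. 2 to be written in terms of $\hat{\mathfrak C}_{\mathcal S}(\mathcal F)$. By Prop. 3, a small excess surrogate risk need not give a small excess TKPR risk. Identifying the distributions for which it does is a natural next step.

## Appendix A Proof of the Generalization Bound

### A.1 The Lipschitz Constant (Proof of Prop. 1)

The rearrangement inequality gives $\sum_ks_{[k]}s'_{[k]}\ge\sum_ks_ks'_k$, so $\sum_k(s_{[k]}-s'_{[k]})^2\le\|s-s'\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$
\begin{aligned}
|L(s,y)-L(s',y)|
&\le\frac{\mu_\ell}{\alpha(q)K}\Bigg((K+1)\sum_{i\in\mathcal P(y)}|s_i-s'_i|+q\sum_{k\le K+1}|s_{[k]}-s'_{[k]}|\Bigg)\\
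&\le\frac{\mu_\ell}{\alpha(q)K}\Big((K+1)\sqrt q+q\sqrt{K+1}\Big)\|s-s'\| .
\end{aligned}
$$

Since $q\le K$, the last bracket is at most $2(K+1)\sqrt q\le4K\sqrt q$. ∎

### A.2 Contraction by Repetition (Proof of Prop. 2)

If $\bar\mu=0$, every $\psi_n$ is constant and the left side vanishes. Otherwise, the $N$ numbers $\mu_n^2/\bar\mu^2$ sum to $N$, so there are integers $m_n\ge\mu_n^2/\bar\mu^2$ with sum $2N$. Let $T$ contain $m_n$ copies of each $x_n$, and set

$$
\phi_n(f)=\bar\mu\,\big(\underbrace{f(x_n),\dots,f(x_n)}_{m_n\text{ copies}}\big).
$$

Then

$$
\|\phi_n(f)-\phi_n(f')\|=\bar\mu\sqrt{m_n}\,\|f(x_n)-f'(x_n)\|\ge|\psi_n(f)-\psi_n(f')| .
$$

Thus Lem. 2 applies, and its right side equals $\sqrt2\,\bar\mu\cdot2N\,\hat{\mathfrak C}_T(\mathcal F)$ by definition. ∎

### A.3 The Main Bound (Proof of Thm. 1)

Fix $\mathcal S$ and put $\psi_n(f)=L(f(x_n),y_n)$. By Prop. 1, we may take $\mu_n=4\mu_\ell\sqrt{q_n}/\alpha(q_n)$, with $\mu_n=0$ if $q_n=0$. Then $\bar\mu=4\mu_\ell\gamma$, so Prop. 2 bounds the last term of Lem. 1 by $16\sqrt2\,\mu_\ell\gamma\,\hat{\mathfrak C}_T(\mathcal F)$. Asm. 2 with $|T|=2N$ gives the second claim. ∎

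### A.4 Recovering the Original Rates (Proof of Cor. 1)

The numbers $\gamma$ and $\mathfrak g_0$ are the 2-norm and the 1-norm of the same vector, so $\gamma\le\mathfrak g_0$.

Write $\gamma_j$ for $\gamma$ under the weight $\alpha_j$, and put $u=\sum_{q\ge1}\pi_q$. From the definitions and $\alpha_3\ge K\alpha_2/2$,

$$
\gamma_1^2=\sum_qq\pi_q,\qquad\gamma_2^2\le u\le1,\qquad\gamma_3\le2\gamma_2/K .
$$

So the third row of Tab. 1 follows from the second, at the cost of a factor 2.

*Power law.* All entries of the first two rows are at least 1, which settles $\gamma_2$. For $\gamma_1$,

$$
\gamma_1^2\le A\sum_{q\le K}q^{-2}\,q^{3-\lambda}\le2A\,K^{\max\{3-\lambda,\,0\}} .
$$

*Exponential law.* Summing the geometric series gives $u\le A/(e^\lambda-1)$. Hence $ue^\lambda\le A+u\le A+1$, and $\gamma_2^2\le(1+A)e^{-\lambda}$. Finally, by the Taylor series of $\cosh$,

$$
\gamma_1^2\le A\sum_{q\ge1}qe^{-\lambda q}=\frac{A}{2\cosh\lambda-2}\le\frac{12A}{\lambda^4}.
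$$

This covers all twelve entries. ∎

## Appendix B Details on the Hypotheses

Neither argument below is used in Appendix A.

### B.1 Repeated Inputs (Details for Remark 1)

Suppose that $\hat{\mathfrak C}_T(\mathcal F)\le B/\sqrt{2N}$ holds only almost surely for an i.i.d. list $T$ of $2N$ inputs. Identify $x$ with the point $(f(x))_{f\in\mathcal F}$ of the separable metrizable space $(\mathbb R^C)^{\mathcal F}$, and let $V$ be the support of its law.

Subtracting a fixed $f_0\in\mathcal F$ from every $f$ leaves the complexity unchanged. The supremum in its definition is then nonnegative and lower semicontinuous in $T$. By Fatou's lemma, the complexity is lower semicontinuous too.

The lists violating the bound thus form an open null set, which cannot meet $V^{2N}$. Almost surely all training inputs lie in $V$. Every list of $2N$ of them then satisfies the bound, with or without repetitions.

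### B.2 The Proportionality Constant (Details for Remark 3)

Take $K=1$, $C=2$ and $\ell(t)=e^{-at}$ on $[-1,1]$, with $a>0$. Let $x$ be uniform on $2N$ points, and let label 1 always be the only relevant label. All three weights equal 1. Let $\mathcal F$ consist of all maps into $\{(1,0),(0,1)\}$. This finite class satisfies Asm. 2.

Choose $f$ to equal $(1,0)$ exactly on the training inputs. Its loss is $1+e^{-a}$ there and $1+e^a$ elsewhere. Hence $\mathcal R(f)\ge e^a/2$, while $\Phi(f,\delta)\le3$ once $N$ is large in terms of $a$ and $\delta$.

Since $K=1$, the relation $\pi_q\propto e^{-\lambda q}$ holds for every $\lambda$. Suppose that Eq. (2) held with an absolute constant in front of $\Phi$ and a constant independent of $\lambda$ in front of $\mathfrak g$. Letting $\lambda\to\infty$ would bound $\mathcal R(f)/\Phi(f,\delta)$ by an absolute constant, which fails for large $a$.

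## Appendix C Consistency (Proof of Prop. 3)

*Part 1.* For $t\ge0$, convexity gives $\ell(-t)\ge\ell(0)+t(\ell(0)-\ell(1))$. The right side is unbounded if $\ell$ is strictly decreasing.

*Part 2.* Take a single input with exactly one relevant label, uniform on $\{1,\dots,K+1\}$. Since $\ell(t)\ge\ell(0)+\ell'(0)t$,

$$
\alpha(1)K\,\big(\mathcal R(s)-\mathcal R(0)\big)\ge\ell'(0)\Bigg(\sum_{i\le K+1}s_i-\sum_{k\le K+1}s_{[k]}\Bigg)\ge0,
$$

because both factors are nonpositive. So $s=0$ minimizes the surrogate risk. By continuity, the risks of the scores $s^{(t)}_i=i/(Ct)$, $t=1,2,\dots$, approach this minimum.

These scores have no ties, and they rank label $C$ first and label 1 last. A relevant label at rank $r$ has target loss $\min\{r,K+1\}/(\alpha(1)K)$. Label $C$ is never relevant, so exchanging the scores of labels 1 and $C$ lowers the target risk by $1/((K+1)\alpha(1))$. This gap does not depend on $t$, so the target risks do not approach their infimum. ∎

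## References

Statement numbers refer to the arXiv versions where these are listed.

- Chittepu Y, Singhal P, Durrett G, Niekum S (2025). Adaptive margin RLHF via preference over preferences. arXiv:2509.22851.
- Foster DJ, Rakhlin A (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
- Lei Y, Dogan Ü, Zhou DX, Kloft M (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory* 65. arXiv:1706.09814.
- Maurer A (2016). A vector-contraction inequality for Rademacher complexities. *ALT*. arXiv:1605.00251.
- Meir R, Zhang T (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4:839–860.
- Mohri M, Rostamizadeh A, Talwalkar A (2018). *Foundations of Machine Learning*, 2nd edn. MIT Press.
- Talagrand M (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108:363–369.
- Wang Z, Xu Q, Yang Z, et al. (2023). A unified perspective for loss-oriented imbalanced learning via localization. arXiv:2310.04752 (extended version of a NeurIPS 2023 paper).
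- Wang Z, Xu Q, Yang Z, Wen P, He Y, Cao X, Huang Q (2024). Top-K pairwise ranking: Bridging the gap among ranking-based measures for multi-label classification. arXiv:2407.06709.
- Wu G, Li C, Xu K, Zhu J (2021). Rethinking and reweighting the univariate losses for multi-label ranking: Consistency and generalization. *NeurIPS*.
- Wu G, Zhu J (2020). Multi-label classification: Do Hamming loss and subset accuracy really conflict with each other? *NeurIPS*. arXiv:2011.07805.
- Yang F, Koyejo S (2020). On the consistency of top-k surrogate losses. *ICML*. arXiv:1901.11141.
- Zhang T (2004). Statistical analysis of some multi-category large margin classification methods. *JMLR* 5:1225–1251.
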